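# On the Termination of the Hoffman–Karp Algorithm

Claude

*Autonomous unpublished manuscript*

The algorithm of Hoffman and Karp solves an irreducible zero-sum stochastic game by repeatedly improving a stationary strategy. The values it computes always converge. Sometimes it reaches an optimal strategy after finitely many iterations, and sometimes it does not. We ask when it does, assuming exact arithmetic.

The question is undecidable for one fixed game with three states, two of which have simultaneous moves. The input is a rational initial strategy, and no ties need to be broken. With two states, or at most one simultaneous state, the question is decidable for rational data under any semialgebraic rule that selects extreme optimal strategies. It is again undecidable for a fixed game in which every state is matching pennies and one player controls the transitions. For single-controller games of arbitrary size, it is also undecidable whether the algorithm is finite from every start.

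## 1. Introduction

In 1966, A. J. Hoffman and R. M. Karp [10] extended policy iteration from Markovian decision processes to irreducible stochastic games. Their algorithm evaluates a stationary strategy of the minimizer against a best reply and forms from the result one matrix game for each state. Optimal strategies of these matrix games make up the next stationary strategy. They proved that the values converge. Their argument takes subsequences of the strategies, and does not say whether these converge too.

Policy iteration is finite, but the extension need not be. One obstacle is arithmetical, since a game with rational data can have an irrational value. One might hope that termination can be predicted once this obstacle is removed. We shall show that it cannot, even in games whose solution is evident at a glance. While its error shrinks geometrically, the algorithm can carry out an arbitrary computation, and it reaches the solution exactly when that computation halts.

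Call a state *simultaneous* if both players have more than one move there. Suppose that the data are rational and that ties are broken by a semialgebraic rule choosing extreme optimal strategies, such as the lexicographic rule. With no simultaneous state, the algorithm is well known to be finite. We settle the remaining cases.

* With one simultaneous state, or with only two states, a run either stops within a computable number of iterations or never stops (Theorem 2).
* With three states, two of them simultaneous, termination is undecidable, whatever the rule (Theorem 3). The game is fixed, and its transition probabilities are as near to 1/3 as we please. In the runs we construct, either the algorithm stops or its strategies fail to converge.

We then turn to games whose transitions are controlled by the maximizer, which can be solved by linear programming [20]. Termination is undecidable for a fixed such game with matching pennies in every state (Theorem 4). Every continuous homogeneous piecewise linear map with rational data is, after scaling, the iteration of such a game near its solution (Theorem 5). It follows that one cannot decide whether the algorithm is finite from every start (Theorem 6). For comparison, Theorem 1 gives a simple criterion for termination when the data are algebraically independent.

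The closest earlier result known to us is that of Fearnley and Savani [8]. They showed that it is PSPACE-complete to predict the switches of strategy improvement in games of perfect information, where every run is finite. For simultaneous moves, the number of iterations needed for an approximate solution is studied in [6] and [9], and criteria for approximate stopping are given in [5]. Varonka and Watanabe [19] ask whether value iteration for a Markovian decision process reaches its fixed point exactly. For processes without end components, they prove decidability in dimension two and when the starting vector is comparable with the fixed point. Turing completeness of a different process, replicator dynamics in matrix games, is proved in [1].

Our constructions use Minsky's counter machines and their encoding in one register ([12]; see also Conway [7]). They also draw on the simulation of machines by piecewise linear maps ([11], [17]), and Theorem 6 rests on a theorem of Blondel, Bournez, Koiran and Tsitsiklis [3].

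## 2. Summary of Results on the Algorithm

There are $n\ge2$ states. If the players choose moves $k$ and $l$ in state $i$, player 2 pays $a_i^{kl}$ to player 1, and state $j$ follows with probability $p_{ij}^{kl}$. The payoff is the long-run average reward. All games are assumed *irreducible*: every pair of pure stationary strategies gives an irreducible Markov chain.

Let $V=\{v\in\mathbb R^n: v_n=0\}$, which we identify with $\mathbb R^{n-1}$. We write $|v|$ for the maximum norm and $\mathbf 1$ for a vector of ones. For $v\in V$, let $\Gamma_i(v)$ be the matrix game with entries $a_i^{kl}+\sum_jp_{ij}^{kl}v_j$.

The following facts are proved in [10]. For each stationary strategy $u=(u_1,\dots,u_n)$ of player 2, the equations

$$g+v_i=\max_k\,(\Gamma_i(v)u_i)_k,\qquad 1\le i\le n,\tag{1}$$

have a unique solution $(g(u),v(u))$ in $\mathbb R\times V$, and $g(u)$ is the payoff of a best reply to $u$. The equations

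$$g+v_i=\operatorname{Val}\Gamma_i(v),\qquad 1\le i\le n,\tag{2}$$

have a unique solution $(g^*,v^*)$ in $\mathbb R\times V$. The number $g^*=\min_ug(u)$ is the value of the game. For either player, optimal strategies of the games $\Gamma_i(v^*)$ form an optimal stationary strategy.

*Definition.* A *run* is a sequence $u(1),u(2),\dots$ in which $u_i(t+1)$ is optimal for player 2 in $\Gamma_i(v(t))$, where $g(t)=g(u(t))$ and $v(t)=v(u(t))$. The run *stops* at the first $t$ with $g(t)=g^*$. It is *seeded* by $v(0)\in V$ if each $u_i(1)$ is optimal in $\Gamma_i(v(0))$.

Geometric convergence is familiar (see [14] for discounted games). We include a proof because we need uniformity over all runs.

**Lemma 1.** For each game there are constants $0<\pi<1$ and $K$ such that, for every run and every $u$,

$$g(t+1)-g^*\le(1-\pi)(g(t)-g^*),\qquad |v(u)-v^*|\le K(g(u)-g^*).$$

*Proof.* A pair of stationary strategies has a reward vector $a$, a transition matrix $P$ and a stationary distribution $\Pi$. The matrices $P$ are irreducible and form a compact set. Hence all components of all $\Pi$ are at least some $\pi>0$, and there is a $K'$ with $|d|\le K'|(I-P)d|$ for all $P$ and all $d\in V$.

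Put $r_i=g(t)+v_i(t)-\operatorname{Val}\Gamma_i(v(t))\ge0$. Pair $u(t+1)$ with a best reply. Then $a+Pv(t)\le g(t)\mathbf 1+v(t)-r$, and multiplication by $\Pi$ gives $g(t+1)\le g(t)-\pi|r|$. Next, pair player 1's optimal strategies in the games $\Gamma_i(v(t))$ with an optimal strategy of player 2. The vector inequality is now reversed, so $g^*\ge\Pi a\ge g(t)-|r|$. These two estimates give the first assertion.

Finally, pair $u$ with player 1's optimal strategies in the games $\Gamma_i(v^*)$. Put $d=v(u)-v^*$ and $\gamma=g(u)-g^*$. By (1) and (2), the vector $s=\gamma\mathbf 1+(I-P)d$ is nonnegative. Since $\Pi s=\gamma$, we have $|(I-P)d|\le\gamma/\pi$, and we may take $K=K'/\pi$. ∎

Thus $v(t)\to v^*$ uniformly over all runs. Also, $g(t)=g^*$ implies $v(t)=v^*$, which in turn implies $g(t+1)=g^*$. So *a run stops if and only if $v(t)=v^*$ for some $t$.*

## 3. Cases in Which Termination Can Be Predicted

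Call a run *extreme* if each $u_i(t+1)$ is a vertex of the polytope of optimal strategies in $\Gamma_i(v(t))$. Call a game *generic* if the numbers $a_i^{kl}$ and $p_{ij}^{kl}$, $j<n$, are algebraically independent over $\mathbb Q$. Almost every game of a given size is generic.

**Theorem 1.** In a generic game, an extreme run with rational $u(1)$ stops if and only if player 2 has a pure optimal stationary strategy.

*Proof.* All iterates lie in the field generated by the data. If the run stops, so do $g^*$ and $v^*$. Lemma 4 of the Appendix then gives a pure optimal strategy.

Conversely, let the moves $l_i$ form an optimal strategy, and let $k_i$ attain the maximum in (1) for this strategy. Then $g^*$ and $v^*$ are rational functions of the data belonging to the entries $(k_i,l_i)$. By genericity, no other entry of $\Gamma_i(v^*)$ equals the value $g^*+v_i^*$. So $k_i$ is the only best reply to the optimal move $l_i$, and is therefore optimal itself. It follows that $(k_i,l_i)$ is a strict saddle point. It remains one in $\Gamma_i(v(t))$ for large $t$, and $l_i$ is then the only optimal strategy. ∎

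For questions of decidability we take rational data. A *rule* assigns to each $v\in V$ an extreme optimal strategy of player 2 in each $\Gamma_i(v)$. We require its graph to be given by a first-order formula over the real field with rational coefficients. An example is the choice of the lexicographically least optimal strategy.

**Theorem 2.** Let a rational game have two states, or at most one simultaneous state, and fix a rule. From the game and the rule one can compute an $m$ such that every run following the rule either stops by iteration $m$ or never stops. Hence one can decide whether the run from a given rational start stops, and whether all runs following the rule stop.

*Proof.* The rule and (1) define a semialgebraic map $F:V\to V$ with $v(t+1)=F(v(t))$. We claim that $C=F(V)$ has dimension at most one. This is clear if $n=2$.

Otherwise, number the states so that none of $1,\dots,n-1$ is simultaneous. The rule chooses pure moves in these states. Fix these moves and fix $g$. If $v,v'\in V$ both satisfy the first $n-1$ equations of (1), then $d=v-v'$ satisfies $d_i\le(Pd)_i$ for $i<n$, where $P$ is an irreducible stochastic matrix. The maximum of $d$ is therefore attained at $n$, so $d\le0$. By symmetry $d=0$. Thus $C$ lies in finitely many semialgebraic sets parametrized by the single number $g$, which proves the claim.

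By the local conic structure of semialgebraic sets [4, §9.3], there is an $r>0$ with the following property. The points of $C$ whose Euclidean distance from $v^*$ lies in $(0,r)$ form disjoint semialgebraic arcs $C_1,\dots,C_s$, each mapped bijectively onto $(0,r)$ by that distance. Divide $C$ into these arcs, the point $v^*$, and the remainder.

The preimages of these parts under $F$ divide each arc into finitely many points and subarcs. So there is an $r'\in(0,r)$ such that, for each $j$, all points of $C_j$ within distance $r'$ of $v^*$ are mapped into one part. By Lemma 1 there is a $t_0\ge2$ from which every run stays within distance $r'$ of $v^*$. From then on, the part containing $v(t)$ determines the part containing $v(t+1)$. If $v(t_0),\dots,v(t_0+s)$ all differ from $v^*$, an arc has been repeated, and the run cycles through arcs forever. Thus $t_0+s+1$ is a valid bound.

To compute a bound, test for $m=1,2,\dots$ the sentence "every run following the rule with $g(m+1)=g^*$ has $g(m)=g^*$." Each test is effective by Tarski's theorem, and we have just shown that some test succeeds. Any successful $m$ is a valid bound. Indeed, if a run stopped at $T>m$, its tail beginning with $u(T-m)$ would contradict the sentence. Finally, "all runs following the rule have $g(m)=g^*$" is also a first-order sentence. ∎

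## 4. Games Built from Linear Inequalities

Let $L_1(v),\dots,L_n(v)$ be matrices whose entries are affine functions of $v_1,\dots,v_{n-1}$ with rational coefficients. Call them *$\varepsilon$-small* if, in each entry, the absolute values of the coefficients of these variables sum to less than $\varepsilon$.

**Lemma 2.** Let the $L_i$ be $\varepsilon$-small, where $\varepsilon\le1/n$. There is a rational game, with positive transition probabilities within $\varepsilon$ of $1/n$, such that:

(a) $\Gamma_i(v)$ and $L_i(v)$ have the same optimal strategies;

(b) if $w\in V$, and $\max_k(L_i(w)u_i)_k-w_i$ is independent of $i$, then $v(u)=w$;

(c) if $\operatorname{Val}L_i(0)=0$ for all $i$, then $g^*=0$ and $v^*=0$.

*Proof.* Let $a_i^{kl}=L_i^{kl}(0)$. For $j<n$, let $p_{ij}^{kl}$ be $1/n$ plus the coefficient of $v_j$ in $L_i^{kl}$, and give the remaining probability to state $n$. Then $\Gamma_i(v)$ is obtained by adding $\frac1n\sum_jv_j$ to every entry of $L_i(v)$. This gives (a). Parts (b) and (c) follow from uniqueness in (1) and (2). ∎

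We shall specify the matrices by the classical device of writing linear inequalities as a game. Take a simplex $\Delta$ with vertices $z^l$, and functions $E_k(z,v)$ that are affine in $z$ and in $v$ separately. Put $L^{kl}(v)=E_k(z^l,v)$, and call the $E_k$ the *rows*. A mixed strategy of player 2 is then a point $z\in\Delta$, against which row $k$ yields $E_k(z,v)$.

If two rows are negatives of each other, then $\max_kE_k\ge0$. If moreover the inequalities $E_k(z,v)\le0$ have exactly one solution $z\in\Delta$, that solution is the only optimal strategy.

For example, let $n=2$ and $v=(x,0)$, with $0<x\le1$. Give state 1 the rows $\pm(z-cx)$ on $\Delta=[-1,1]$, where $0<c<1/2$, and let $L_2=(0)$. The algorithm chooses $z=cx$. By (b), the next vector is given by $x'=c(x-x')$, so that

$$x'=\alpha x,\qquad\text{where } c(1-\alpha)=\alpha.\tag{3}$$

Thus player 2 solves his inequalities at the old vector, and the new vector measures how far that solution fails at the new one.

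## 5. A Game with Three States

A *two-counter machine* has two nonnegative integer counters and finitely many instructions, of three kinds:

* add 1 to a counter and jump;
* if a counter is positive, subtract 1 from it and jump to one instruction, and otherwise jump to another;
* halt.

By [12] there is a machine $U$ for which it is undecidable, given $\nu$, whether $U$ halts when started with counters $(\nu,0)$. We fix $U$ from now on.

In a game with three states, $v(t)$ has two free coordinates and must approach $v^*$ geometrically. We shall use its distance from $v^*$ as a clock, as in (3), which leaves only its direction $\theta$ to compute with. The counters will be stored in *the number of the iteration at which the next instruction is due*.

**Lemma 3.** There are integers $R\ge1$ and $H\ge3$ with the following property. Let $\alpha=\kappa^{36}$, with $\kappa\in(0,1)$ rational. Then there are disjoint rational intervals $I_r=[l_r,h_r]\subset[2,H]$, possibly single points, and rationals $A_r,B_r,C_r$, for $1\le r\le R$, such that the recursion

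$$\theta(t+1)=A_r+B_r\theta(t)+C_r\alpha^t\qquad\text{when }\theta(t)\in I_r\tag{4}$$

simulates $U$. That is, from $\nu$ one can compute a rational $\theta(0)$ for which:

(i) if $U$ halts on $\nu$, then $\theta(t)$ remains in $\bigcup I_r$ until a time $\tau\ge1$ at which $\theta(\tau)=1$;

(ii) otherwise $\theta(t)$ remains in $\bigcup I_r$ forever and does not converge.

*Proof.* We first replace $U$ by a program with one register and with *stages* $1,\dots,Q$. Stage $q$ multiplies the register by a number $m_q\in\{2,3,5/2,5/3\}$. It then passes to another stage or halts, the choice depending only on whether the product is an integer.

The counters $(n_1,n_2)$ are represented by any number $2^{n_1}3^{n_2}5^j$ with $j\ge0$ an integer. To increase counter $i$, multiply by $i+1$. To test and decrease it, multiply by $5/(i+1)$. If the product is not an integer, the counter was zero, and one more stage multiplies by $i+1$.

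Start the register at $5\cdot2^\nu$. Let $q_1,q_2,\dots$ be the stages executed, and let $T_1<T_2<\cdots$ be the resulting contents of the register. Each $T_j$ is a multiple of $1/6$, and $T_{j+1}-T_j\ge\frac23T_j>1$.

Put $\beta_q=\alpha^{1/(m_q-1)}$. Since $6/(m_q-1)$ is an integer, $\beta_q^{1/6}$ is rational. For an integer $t\ge0$, let $j$ be the least index with $t<T_j$, write $q=q_j$, and define

$$\theta(t)=2q+\beta_q^{\,T_j-t}.$$

If the program halts, let $\tau$ be the first $t$ for which there is no such index, and put $\theta(\tau)=1$. We show that this sequence obeys a recursion (4) that does not depend on $\nu$.

If $T_j-t>1$, then $\theta(t)\in[2q,\,2q+\beta_q^{7/6}]$, and

$$\theta(t+1)=2q+(\theta(t)-2q)/\beta_q.$$

Otherwise $f=T_j-t$ is one of $1/6,2/6,\dots,1$, and $\theta(t)=2q+\beta_q^f$. This point determines $q$ and $f$. Since $T_j$ is an integer exactly when $f=1$, it also determines what the program does next. If the program halts, $\theta(t+1)=1$. If it passes to stage $q'$, then $T_j\le t+1<T_{j+1}$, and

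$$T_{j+1}-(t+1)=(m_{q'}-1)(t+f)+f-1.$$

Consequently

$$\theta(t+1)=2q'+\alpha^f\beta_{q'}^{\,f-1}\,\alpha^t.\tag{5}$$

Each stage thus contributes one interval and six points, all disjoint. We take $R=7Q$ and $H=2Q+1$.

If the program never halts, (5) is used at infinitely many times $t$. At these times $\theta(t)$ lies in a finite set of nonintegers, while the distance from $\theta(t+1)$ to the integers tends to zero. So $\theta(t)$ does not converge. ∎

**Theorem 3.** For each $\varepsilon>0$ there is a rational game with three states, no choice of moves in state 3, and all transition probabilities within $\varepsilon$ of $1/3$, with the following properties. Its value is 0, and player 2 has a pure optimal stationary strategy. From $\nu$ one can compute a rational $u(1)$ such that:

(i) until the run from $u(1)$ stops, player 2 has only one optimal strategy in each $\Gamma_i(v(t))$;

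(ii) if $U$ halts on $\nu$, the run stops;

(iii) otherwise the run does not stop, and $u(t)$ does not converge.

In particular, it is undecidable whether the algorithm stops in this game from a given rational start.

*Proof.* We may assume $\varepsilon\le1/3$. Let $N=3R+2$. Since $R$ and $H$ do not depend on $\alpha$, we can choose $\alpha$ in Lemma 3 so small that $c=\alpha/(1-\alpha)$ satisfies $cNH<\varepsilon$. Write $v=(x,y,0)$.

Let $L_3=(0)$. Give state 1 the rows $\pm(z-cx)$ on $[-1,1]$. In state 2, use the $N$ variables $\varphi$, $s$ and $\lambda_r,\omega_r,\xi_r$ $(1\le r\le R)$, on the simplex where they are nonnegative with sum at most $NH$. The rows of state 2 are $c$ times the following expressions:

$$\pm(s-x\varphi),\tag{6}$$

$$\pm(x\omega_r-y\lambda_r),\qquad\pm(\xi_r-x\lambda_r),\tag{7}$$

$$\pm\Big(\sum_r\lambda_r-1\Big),\quad l_r\lambda_r-\omega_r,\quad\omega_r-h_r\lambda_r,\quad\pm\Big(\varphi-\sum_r(A_r\lambda_r+B_r\omega_r+C_r\xi_r)\Big).\tag{8}$$

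To each of $L_1$ and $L_2$, adjoin an *exit* column, all of whose entries are $c(2y-3x)$. A vertex of the simplex has at most one nonzero coordinate, and $5\le NH$. So the matrices are $\varepsilon$-small, and Lemma 2 gives a game.

In state 1 or 2, a strategy consists of a weight $\mu$ on the exit and a point $z$ of the simplex. Its largest row payoff is

$$\mu c(2y-3x)+(1-\mu)\max_kE_k(z,v),\qquad\text{where }\max_kE_k\ge0.\tag{9}$$

At $v=0$ the minimum of (9) is 0, and the exit attains it. Hence $g^*=0$, $v^*=0$, and always choosing the exit is optimal.

Seed the run with $v(0)=(1,\theta(0),0)$. We claim that

$$v(t)=\alpha^t(1,\theta(t),0)\tag{10}$$

for as long as $\theta(t)$ is defined. Suppose that (10) holds at $t$ and that $\theta=\theta(t)\in I_r$. Write $x=\alpha^t$, $y=\theta x$ and $\theta'=\theta(t+1)\in[1,H]$.

*The next strategy.* Consider the inequalities stating that all rows of state 2 are at most zero. By (7), $\omega_j=\theta\lambda_j$ and $\xi_j=x\lambda_j$ for every $j$. By (8), $\lambda_j>0$ then requires $\theta\in I_j$. The intervals are disjoint, so the only solution is

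$$\lambda_r=1,\qquad\omega_r=\theta,\qquad\xi_r=x,\qquad\varphi=\theta',\qquad s=x\theta',$$

with all other variables zero. Its coordinates lie in $[0,H]$, so it belongs to the simplex. In state 1 the only solution is $z=cx$. Since $\theta\ge2$, we have $2y-3x>0$. By (9), these solutions with $\mu=0$ are the only optimal strategies.

*The next vector.* Evaluate the rows against these strategies at $x'=\alpha x$ and $y'=\theta'x'$. Recall from (3) that $c(x-x')=x'$. In state 1 the largest row is therefore $x'$. In state 2:

* the rows (6) give $\pm c\theta'(x-x')=\pm y'$;
* the rows (7) give $0$, $\pm cx'(\theta-\theta')$ or $\pm x'$, all of which are at most $x'\le y'$;
* the rows (8) do not involve $v$, and remain at most zero.

The largest row in state 2 is thus $y'$. Lemma 2(b) gives $v(t+1)=(x',y',0)$, which proves (10).

If $U$ halts, then $\theta(\tau)=1$, so $2y-3x<0$ at time $\tau$. By (9), the exit is the only optimal strategy in both states, and the run stops at $\tau+1$.

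If $U$ does not halt, then $v(t)\ne0$ for all $t$ by (10), so the run does not stop. Moreover, $\theta(t)=\sum_r\omega_r$ is a fixed linear function of $u_2(t+1)$. Since $\theta(t)$ does not converge, neither does $u(t)$. ∎

*Remarks.* One may prescribe the start and let the game be the input. For $i=1,2$, adjoin to $L_i$ a first column whose entries all equal the positive constant $v_i(1)$. The pure strategy that uses these columns has vector $v(1)$, and the columns are never used again.

For Shapley's terminating games [15], with the form of the algorithm given in [14], two states suffice. For $w\in\mathbb R^2$, put $m=(w_1+w_2)/3$ and make the invertible substitution $x=w_1-m$, $y=w_2-m$. The entries of $m+L_i(x,y)$, $i=1,2$, are affine in $w$ with coefficients near $1/3$, so they define a terminating game. Its evaluation equations are $w_i=m+\max_k(L_i(x,y)u_i)_k$, which are the equations solved above.

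## 6. Games Controlled by One Player

A game is *single-controller* if $p_{ij}^{kl}$ does not depend on $l$. The game of §5 has few states and many moves. We next show that two moves suffice if more states are allowed. For a vector $w$, we write $w_+$ and $\operatorname{abs}w$ for its positive part and absolute value, taken componentwise.

**Theorem 4.** There is a rational single-controller game, with moves $k,l\in\{1,-1\}$ and rewards $a_i^{kl}=kl$ in every state, for which it is undecidable whether the run from a given rational start stops.

The value of this game is 0, and tossing a fair coin is optimal for each player.

*Proof.* Let $D$ be a square matrix of order $n-1$ with small rational entries. Give each state $i<n$ the rows $\pm(z-(Dv)_i)$ on $[-1,1]$, and give state $n$ the rows $\pm z$. Lemma 2 yields a game of the stated kind, with $v^*=0$. Player 2 always has a unique optimal strategy in $\Gamma_i(v)$, so there are no ties. By Lemma 2(b), a sequence $v(0),v(1),\dots$ belongs to the run seeded by $v(0)$ provided that

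$$|Dv(t)|\le1,\qquad v(t+1)=\operatorname{abs}\big(D(v(t)-v(t+1))\big)\qquad(t\ge0).\tag{11}$$

We construct $D$ in three steps.

*Step 1: the machine as a recursion.* Represent instruction $q$ and counters $(n_1,n_2)$ by $Y=(e,\xi_1,\xi_2)$, where $e$ is the $q$th unit vector and $\xi_i=2^{-n_i}$. Let $Y=0$ after a halt instruction has been executed. Put $\chi=\sum_qe_q$. Let $X\in[0,1]^d$ consist of all the numbers

$$e_q,\qquad\xi_{qi}=(\xi_i+e_q-\chi)_+,\qquad\zeta_{qi}=(2\xi_i+e_q-2\chi)_+.$$

Then $\xi_{qi}=e_q\xi_i$, while $\zeta_{qi}$ equals $e_q$ if $n_i=0$ and is zero otherwise.

The next $Y$ is a linear function of $X$, namely the sum of the following contributions. An instruction $q$ that increases counter $i$ contributes $\xi_{qi}/2$ to $\xi_i$, and $e_q$ to the coordinate of its successor. One that tests counter $i$ contributes $2\xi_{qi}-\zeta_{qi}$ to $\xi_i$, and $e_q-\zeta_{qi}$ and $\zeta_{qi}$ to its two successors. In both cases it contributes $\xi_{qj}$ to the other counter $j$. A halt instruction contributes nothing.

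There is therefore a fixed rational matrix $W$ with

$$X(t+1)=(WX(t))_+.$$

Regard $\chi$ as a linear form in $X$, and put $\chi_t=\chi(X(t))$. This number is 1 while the machine runs and 0 afterward, and $|X(t)|\le\chi_t$. Let $B\ge1$ be a rational bound for the absolute row sums of $W$, and let $0<\rho\le1/(2B)$ be rational.

*Step 2: passing to differences.* The recursion in (11) sees only differences of successive vectors. We therefore keep $X$ in two places alternately. For $b\in\{0,1\}$, let $y^b(t)=\rho^tX(t)$ if $t\equiv b\pmod 2$, and $y^b(t)=0$ otherwise. Put $\delta^b(t)=y^b(t)-y^b(t+1)$ and

$$s^b(t)=\rho W\delta^{1-b}(t)-\rho\,\chi\big(\delta^b(t)+\rho\delta^{1-b}(t)\big)\mathbf 1.$$

We claim that

$$y^b(t+1)=(s^b(t))_+,\qquad|s^b(t)|\le(B+1)\rho^{t+1}\chi_t.\tag{12}$$

If $t+1\equiv b$, then

$$s^b(t)=\rho^{t+1}\big[WX(t)-\rho(\chi_t-\chi_{t+1})\mathbf 1\big].$$

The second term vanishes unless the machine halts at this step. In that case $X(t+1)=0$, so $WX(t)\le0$ and $s^b(t)\le0$. In either case $(s^b(t))_+=\rho^{t+1}X(t+1)$.

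If $t\equiv b$, then

$$s^b(t)=-\rho^{t+1}\big[\rho WX(t+1)+(\chi_t-\rho^2\chi_{t+1})\mathbf 1\big].$$

This is at most zero, because $\chi_{t+1}\le\chi_t$ and $\rho B+\rho^2\le1$. The bound in (12) follows from the two formulas, and the claim is proved.

*Step 3: passing to absolute values.* Write $y=(y^0,y^1)$, and likewise for $\delta$ and $s$. Put

$$h(t)=2(B+1)\rho\,\chi\big(\delta^0(t)+\delta^1(t)\big)=2(B+1)\rho^{t+1}(\chi_t-\rho\chi_{t+1}).$$

By (12), $h(t)\ge|s(t)|$. The vector $(s,\,s+h\mathbf 1,\,h)\in\mathbb R^{4d+1}$ equals $S\delta$, where $S$ is a matrix independent of $t$ and $\nu$ whose entries are $O(\rho)$. Define the linear map $\Lambda(w',w'',w''')=\frac12(w'+w''-w'''\mathbf 1)$, and set

$$v(0)=(2y(0),0,0),\qquad v(t+1)=\operatorname{abs}(S\delta(t)).$$

Then $\Lambda v(0)=y(0)$ and $\Lambda v(t+1)=\frac12(\operatorname{abs}s(t)+s(t))=y(t+1)$.

Take $n=4d+2$ and $D=S\Lambda$. We have $Dv(t)=Sy(t)$ and $D(v(t)-v(t+1))=S\delta(t)$. Since $|y(t)|\le1$, one sufficiently small $\rho$ makes Lemma 2 applicable and gives (11) for every $\nu$.

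Finally, if $\chi_t=1$ then $h(t)>0$, so $v(t+1)\ne0$. If $\chi_t=0$ then $\delta(t)=0$, so $v(t+1)=0$. The run therefore stops if and only if $U$ halts. ∎

With more moves, we can prescribe the iteration on a whole neighborhood of the solution. Call a map *piecewise linear* if it is continuous, and is given by a rational matrix on each of finitely many rational polyhedral cones that cover the space. We use the following theorem [13]: a real piecewise linear function on $\mathbb R^d$ with pieces $f_1,\dots,f_m$ equals $\max_J\min_{j\in J}f_j$, where $J$ ranges over some family of subsets of $\{1,\dots,m\}$.

**Theorem 5.** Given a piecewise linear $F:\mathbb R^d\to\mathbb R^d$, one can construct an arbitrarily small rational $\rho>0$ and a rational single-controller game with $d+1$ states and $v^*=0$, such that every run satisfies

$$v(t+1)=\rho F(v(t))\qquad\text{whenever }|v(t)|\le1.$$

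This holds also for a seed $v(0)$.

*Proof.* For small $\rho$, the map $\rho F$ is a contraction, so $I-\rho F$ is a homeomorphism of $\mathbb R^d$. Put $G=\rho F\circ(I-\rho F)^{-1}$. Each piece $M$ of $F$ gives a piece $\rho M(I-\rho M)^{-1}$ of $G$. So $G$ is piecewise linear, with a bounded number of pieces whose coefficients are $O(\rho)$.

By the theorem just quoted, $G_i=\max_J(-h_{iJ})$, where each $h_{iJ}$ is a maximum of negatives of pieces of $G_i$. Such a representation can be found by finite search and Tarski's theorem. Note that

$$G_i+\sum_Jh_{iJ}=\max_J\sum_{J'\ne J}h_{iJ'}.$$

Put $n=d+1$, and define

$$N_n(z)=C\rho|z|+\sum_{i,J}h_{iJ}(z),\qquad N_i=G_i+N_n\quad(i<n).$$

For a large constant $C$, independent of $\rho$, all these functions are positive for $z\ne0$. Each is a maximum of finitely many linear forms with coefficients $O(\rho)$.

Give state $i$ the rows $f(z-v)$, where $f$ ranges over the forms of $N_i$, and $z$ over a simplex containing the unit cube. For small $\rho$, Lemma 2 applies. The coefficients of $v$ depend only on the row, so the game is single-controller.

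If $|v|\le1$, the only optimal strategy in each state is $z=v$, and $\operatorname{Val}L_i(v)=0$. In particular $v^*=0$. For $w=\rho F(v)$ we have $G(v-w)=w$, and hence $N_i(v-w)-w_i=N_n(v-w)$ for every $i$. By Lemma 2(b), the next vector is $w$. ∎

**Theorem 6.** It is undecidable whether, in a given rational single-controller game, all runs from all real initial strategies stop.

*Proof.* Let $\sigma_c$ truncate each coordinate to $[-c_+,c_+]$. It is shown in [3] to be undecidable, given a rational square matrix $A$, whether $f(x)=\sigma_1(Ax)$ is *nilpotent*, that is, whether some iterate of $f$ vanishes identically.

Let $A$ have order $d$. Since $f^j=A^j$ near the origin, $f$ can be nilpotent only if $A^d=0$, and we may assume this. Choose a rational $b\ge1$ with $|A^jx|\le b|x|$ for all $j\ge0$ and all $x$. Then $f^d(x)=0$ whenever $b|x|\le1$. By compactness of the unit cube, $f$ is therefore nilpotent if and only if each of its orbits reaches 0.

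Consider the piecewise linear map

$$F(x,c)=\big(\sigma_c(Ax),\ \min(c_+,b|x|)\big).$$

If an orbit $x_t$ of $f$ never reaches 0, then $b|x_t|>1$ for all $t$. So $(x_t,1)$ is an orbit of $F$ that never reaches 0.

Suppose instead that every orbit of $f$ reaches 0. We show that the same holds for $F$. If $c\le0$, then $F(x,c)=0$. If $c>0$, we may take $c=1$ by homogeneity. The orbit of $F$ then follows that of $f$ until it comes to a point $(x,1)$ with $b|x|\le1$. From there on no truncation occurs, since $|A^jx|\le b|A^ix|$ for $i\le j$. By induction,

$$F^j(x,1)=\big(A^jx,\ b\min_{i<j}|A^ix|\big),\qquad j\ge1,$$

which vanishes for $j=d+1$.

Now apply Theorem 5 to $F$, with $\rho$ so small that $\rho F$ maps the unit cube into itself. By Lemma 1 every run enters this cube, and thereafter $v(t+j)=\rho^jF^j(v(t))$. If $f$ is nilpotent, every run reaches $v^*=0$ and stops. If it is not, scale a point whose $F$-orbit avoids 0 so that it lies in the cube. The run seeded by this point never stops. ∎

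The number of states in Theorem 6 is unbounded. We do not know whether finiteness from every start is decidable for games with three states.

## Appendix: On the Solution of a Generic Game

The determinantal equations below were applied to stochastic games in [18] and [2].

**Lemma 4.** If $g^*$ and $v^*$ lie in the field generated by the data of a generic game, then player 2 has a pure optimal stationary strategy.

*Proof.* By the theorem of Shapley and Snow [16], every matrix game has a square submatrix whose columns support an optimal strategy of player 2, against which each row of the submatrix yields the value. Choose one in each $\Gamma_i(v^*)$. Let $s_i$ be its order, and let $M_i(v)$ be the corresponding submatrix of $\Gamma_i(v)$. With $J$ denoting a matrix of ones, $(g^*,v^*)$ satisfies

$$\det\big(M_i(v)-(g+v_i)J\big)=0,\qquad1\le i\le n.\tag{13}$$

If every $s_i$ is 1, we are done. Otherwise we may suppose $s_n\ge2$, since renumbering the states preserves the hypotheses.

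Regard the data as a variable point $\eta\in\mathbb C^m$, and let $Z\subset\mathbb C^{m+n}$ be the set of $(\eta,g,v)$ satisfying (13). Replace each coordinate $a_i^{kl}$ by $a_i^{kl}+\sum_{j<n}p_{ij}^{kl}v_j-g-v_i$. This polynomial automorphism carries $Z$ onto the product of an affine space and $n$ hypersurfaces of singular matrices. Hence $Z$ is irreducible, of dimension $m$.

By hypothesis, $(g^*,v^*)=P(\eta)/q(\eta)$ at the given data, for polynomials $P$ and $q$ over $\mathbb Q$. By algebraic independence, $P/q$ satisfies (13) identically. Its graph has dimension $m$, so it is Zariski dense in $Z$. Therefore $q(\eta)\cdot(g,v)=P(\eta)$ throughout $Z$, and (13) has at most one solution whenever $q(\eta)\ne0$.

Now choose $\eta$ so that $M_i$ is the identity matrix for $i<n$, and $M_n=\operatorname{diag}(v_1,v_1,1,\dots,1)$. The first $n-1$ equations of (13) become $g+v_i=1/s_i$. They define a line parametrized by $v_1$, on which the last equation reads

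$$v_1\big[v_1-(1/s_1-v_1)(2+(s_n-2)v_1)\big]=0.$$

The bracket has degree at most two, is negative at 0, and is positive at $1/s_1$. So the equation has simple roots at 0 and at a point of $(0,1/s_1)$. Thus (13) has two solutions with nonsingular Jacobian. By the implicit function theorem, both persist for all nearby $\eta$, including some with $q(\eta)\ne0$. This is a contradiction. ∎

## References

1. ANDRADE, G. P., FRONGILLO, R. AND PILIOURAS, G., "No-Regret Learning in Games Is Turing Complete," *Proc. ACM Conference on Economics and Computation*, 2023.
2. ATTIA, L. AND OLIU-BARTON, M., "Shapley–Snow Kernels, Multiparameter Eigenvalue Problems and Stochastic Games," arXiv:1810.08798.
3. BLONDEL, V. D., BOURNEZ, O., KOIRAN, P. AND TSITSIKLIS, J. N., "The Stability of Saturated Linear Dynamical Systems Is Undecidable," *Journal of Computer and System Sciences*, 62, 2001, pp. 442–462.
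4. BOCHNAK, J., COSTE, M. AND ROY, M.-F., *Real Algebraic Geometry*, Springer, 1998.
5. CHATTERJEE, K., DE ALFARO, L. AND HENZINGER, T. A., "Termination Criteria for Solving Concurrent Safety and Reachability Games," arXiv:0809.4017.
6. CHATTERJEE, K. AND IBSEN-JENSEN, R., "The Complexity of Ergodic Mean-payoff Games," arXiv:1404.5734.
7. CONWAY, J. H., "Unpredictable Iterations," *Proc. Number Theory Conference*, Boulder, 1972, pp. 49–52.
8. FEARNLEY, J. AND SAVANI, R., "The Complexity of All-switches Strategy Improvement," arXiv:1507.04500.
9. HANSEN, K. A., IBSEN-JENSEN, R. AND MILTERSEN, P. B., "The Complexity of Solving Reachability Games Using Value and Strategy Iteration," arXiv:1007.1812.
10. HOFFMAN, A. J. AND KARP, R. M., "On Nonterminating Stochastic Games," *Management Science*, 12, 1966, pp. 359–370.
11. KOIRAN, P., COSNARD, M. AND GARZON, M., "Computability with Low-Dimensional Dynamical Systems," *Theoretical Computer Science*, 132, 1994, pp. 113–128.
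12. MINSKY, M., *Computation: Finite and Infinite Machines*, Prentice-Hall, 1967, Chapter 14.
13. OVCHINNIKOV, S., "Max-Min Representation of Piecewise Linear Functions," *Beiträge zur Algebra und Geometrie*, 43, 2002, pp. 297–302.
14. RAO, S. S., CHANDRASEKARAN, R. AND NAIR, K. P. K., "Algorithms for Discounted Stochastic Games," *Journal of Optimization Theory and Applications*, 11, 1973, pp. 627–637.
15. SHAPLEY, L. S., "Stochastic Games," *Proc. Nat. Acad. Sci. U.S.A.*, 39, 1953, pp. 1095–1100.
16. SHAPLEY, L. S. AND SNOW, R. N., "Basic Solutions of Discrete Games," *Contributions to the Theory of Games*, Vol. I, Princeton, 1950, pp. 27–35.
17. SIEGELMANN, H. T. AND SONTAG, E. D., "On the Computational Power of Neural Nets," *Journal of Computer and System Sciences*, 50, 1995, pp. 132–150.
18. SZCZECHLA, W. W., CONNELL, S. A., FILAR, J. A. AND VRIEZE, O. J., "On the Puiseux Series Expansion of the Limit Discount Equation of Stochastic Games," *SIAM Journal on Control and Optimization*, 35, 1997, pp. 860–875.
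19. VARONKA, A. AND WATANABE, K., "On Piecewise Affine Reachability with Bellman Operators," arXiv:2502.19923.
20. VRIEZE, O. J., "Linear Programming and Undiscounted Stochastic Games in Which One Player Controls Transitions," *OR Spektrum*, 3, 1981, pp. 29–35.
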